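# Nearly Quadratic Statistical Query and Low-Degree Lower Bounds for Co-Training of Linear Separators

Claude

*Autonomous unpublished manuscript*

## Abstract

Blum and Mansour co-train linear separators in dimensions $d_1$ and $d_2$ by fitting a $d_1\times d_2$ matrix, although the target has only $d_1+d_2$ parameters. We show that this overhead is essentially unavoidable for learners making polynomially many statistical queries, and for tests of polylogarithmic degree. For every fixed $\xi>0$, they need the equivalent of $(d_1d_2)^{1-\xi}$ unlabeled examples. This holds even with views that are independent given the label, a distribution symmetric about the origin, an inverse-polynomial margin (with exponent depending on $\xi$), and $\min(d_1,d_2)^{1-\xi}$ labels. Under $\lambda$-weak dependence with $d_1=d_2$, the bound grows by a factor $1/\lambda$. For symmetric distributions and constant error, $\tilde O(d_1d_2/\lambda)$ unlabeled examples and one label suffice in polynomial time, and $\tilde O((d_1+d_2)/\lambda)$ suffice with unlimited time.

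**Keywords:** co-training, linear classifier, statistical queries, statistical–computational gap.

## 1. Introduction

In co-training (Blum and Mitchell, 1998), an example has two views $x_1\in\mathbb R^{d_1}$ and $x_2\in\mathbb R^{d_2}$, either of which determines its label. An unlabeled example therefore says that the two views' classifiers agree on it, and enough such constraints can replace almost all labels. For linear separators, Balcan and Blum (2010) gave a polynomial-time algorithm that uses one label when the views are independent given the label. Blum and Mansour (2017) extended this to the $\lambda$-*weak dependence* of Abney (2002), where the views are independent given the label only with probability $\lambda$. They assume homogeneous separators, centered data and an inverse-polynomial margin. Diakonikolas et al. (2024) later studied weak dependence with active label requests.

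These algorithms pay for their savings in unlabeled data. The target vectors satisfy $x_1^\top(w_1w_2^\top)x_2>0$ on every example. Blum and Mansour make this constraint convex by replacing $w_1w_2^\top$ with a matrix of arbitrary rank, and they draw more than $d_1d_2$ examples to fit it. One might hope to return to about $d_1+d_2$. Nuclear norm minimization does so for low-rank recovery from random measurements (Recht et al., 2010), and spectral methods are sample-efficient for well-conditioned independent views (Chaudhuri et al., 2009).

We rule out such an improvement in two standard models of efficient inference: statistical queries (Kearns, 1998; Feldman et al., 2017) and low-degree tests (Hopkins, 2018; Brennan et al., 2021). For $d_1=d_2=d$, symmetric distributions with inverse-polynomial margin, constant error and any fixed $\xi>0$, we obtain the following.

| Method | Labels | Unlabeled examples |
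|---|---|---|
| Unlimited time | $1$ | $\tilde O(d/\lambda)$ suffice |
| Polynomial time | $1$ | $\tilde O(d^2/\lambda)$ suffice |
| $\exp(d^{2\xi/5})$ statistical queries | $d^{1-\xi}$ | the precision of $d^{2-2\xi}/\lambda$ does not suffice |
| Tests of degree $r$ | $d^{1-\xi}$ | $d^{2-2\xi}/(\lambda r)$ do not suffice |

The lower bounds include $\lambda=1$, the original setting of Blum and Mitchell. In these models, an efficient method needs either nearly as many labels as supervised learning, or nearly enough unlabeled examples to fit the whole matrix. The upper bounds are simple, and follow the intuition in Section 3 of Blum and Mansour (2017).

Gaps between statistical and efficient sample complexity are known for noisy halfspaces, both in agnostic learning over sparse vectors (Daniely et al., 2013) and under random classification noise (Diakonikolas et al., 2023a,b). We know of no earlier superlinear lower bound on the unlabeled data needed to co-train linear separators with conditionally independent views. The usual source of statistical query bounds is a packing of directions with correlations about $d^{-1/2}$, and here it yields only a linear bound. We instead construct a large family of separators with inverse-polynomial margin whose correlations are close to $1/d$.

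The results have three limitations. The lower bounds are unconditional within the two models, but do not cover all polynomial-time algorithms. The exponent of the margin grows as $\xi$ shrinks. The upper bounds use ordinary samples and assume symmetry, which is stronger than centering; the hard instances are symmetric too.

Section 2 gives the definitions. Section 3 explains the construction informally, Section 4 specifies it, and Section 5 analyzes it, ending with the main result, Theorem 13.

## 2. Model

An instance consists of a distribution $D$ over pairs $(x_1,x_2)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$ and target vectors $w_1,w_2$. All examples and targets have norm at most $1$ in each view. We write $f_w(x)=\operatorname{sign}(w^\top x)$.

### 2.1. Assumptions about the target function

**Assumption 1** *On the support of $D$, the two views give the same label $y=f_{w_1}(x_1)=f_{w_2}(x_2)$, and $|w_i^\top x_i|\ge\gamma>0$ for $i=1,2$.*

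### 2.2. Assumptions about the distribution

Let $D_y$ be $D$ conditioned on label $y$, and let $D_{y,i}$ be its marginal on view $i$.

**Assumption 2** *$D$ is $\lambda$-weakly dependent: $D_y\ge\lambda\,D_{y,1}\otimes D_{y,2}$ as measures, for both $y$. Also, $D$ is symmetric: $(x_1,x_2)$ and $(-x_1,-x_2)$ have the same law.*

The case $\lambda=1$ is independence given the label. Symmetry makes the classes equally likely and the mean zero. Hence, when $\gamma\ge1/\mathrm{poly}(d_1d_2)$, all assumptions of Blum and Mansour (2017) hold, with their set $X_1'$ equal to the whole first view.

### 2.3. Assumptions about the learner

We use the oracle of Feldman et al. (2017), whose precision is that of an average over $n$ examples.

**Definition 3** *Given a function $\psi(x_1,x_2)\in[0,1]$ with mean $\mu$ under $D$, the oracle $\mathrm{VSTAT}(n)$ may return any number within $\max\{1/n,\sqrt{\mu(1-\mu)/n}\}$ of $\mu$. An $(\ell,n,T)$-learner receives $\ell$ independent labeled examples, makes at most $T$ adaptive queries to $\mathrm{VSTAT}(n)$, and outputs a hypothesis $g(x_1,x_2)\in\{-1,+1\}$.*

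The learner sees its labeled examples directly, may be randomized, and has unlimited computation.

The second model uses the samplewise degree of Brennan et al. (2021).

**Definition 4** *A real function of $\ell$ labeled and $n$ unlabeled examples is a test of degree $r$ if it is a sum of functions, each depending on the labeled examples and on at most $r$ of the unlabeled ones.*

This includes all polynomials of degree $r$, even after an arbitrary feature map is applied to each example.

### 2.4. Notation

Fix $\xi\in(0,1)$ and put
$$d=\min(d_1,d_2),\qquad P=d_1d_2,\qquad N_i=d_i^{\,1-\xi/2}.$$
Asymptotic statements in the lower bounds are for $d\to\infty$ with $\xi$ fixed, uniformly in all other parameters.

## 3. Construction: overview

Suppose that $\lambda=1$ and that both views have the same known symmetric marginal $Q$ and the same target $w$. An unlabeled example then has density $1+f_w(x_1)f_w(x_2)$ with respect to $Q\otimes Q$. If two separators have correlation $\kappa$ under $Q$, the corresponding perturbations of $Q\otimes Q$ have correlation $\kappa^2$. For a lower bound near $d^2$, we therefore want superpolynomially many separators with $\kappa$ near $1/d$.

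Our separators act as pointers. A point carries an *address* $a$, which takes nearly $d$ values, and about $d$ random signs $s_j$. Its label is $s_{\phi(a)}$ for a secret map $\phi$. The correlation of two such functions is the fraction of addresses on which their maps agree. Giving a coordinate to each pair $(a,j)$ would realize every map, but would use about $d^2$ dimensions. We can afford only one coordinate for each $j$.

Translations can be realized within this budget, because
$$\|j-2a\|^2+\|j-2b\|^2=2\|j-a-b\|^2+2\|a-b\|^2. \tag{1}$$
Let coordinate $j$ of the point have sign $s_j$ and magnitude exponentially small in $\|j-2a\|^2$. Let weight $j$ be exponentially small in $\|j-2b\|^2$. As in the familiar representation of decision lists by halfspaces, one term dominates the inner product. By (1), it is the term $j=a+b$.

A single shift $b$ can be guessed, so we arrange the coordinates as the leaves of a tree and place an independent secret shift at every internal node. At each node, the next digit of the address is added to the shift to select a child. Suppose digits and shifts each take $m$ values. If two random secrets agree at a node, they lead to the same $m$ children, and they agree at each child with probability $1/m$. Their agreement is thus a critical branching process, whose generation sizes have exponential tails.

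It remains to keep the margin inverse-polynomial. Integer digits would require exponentially small weights. We instead use digits that are vectors of dimension $k=\Theta(\log d)$ with bounded entries, chosen so that distinct sums are at squared distance more than $k$. All relevant squared distances then have order $\log d$, and a tree of constant depth needs only polynomially small weights.

## 4. Construction

We first build one view, writing $d$ for its dimension. Set
$$h=\lceil4/\xi\rceil,\qquad L=20^h,\qquad B=2L^2+1,\qquad W_i=hB^{h+1-i}\quad(0\le i\le h).$$
Let $k$ be the largest integer with $(2L)^{kh}\le d$. We assume $d$ is large enough that $k\ge1$.

The digits come from a standard averaging argument of Minkowski–Hlawka type (see Loeliger, 1997).

**Lemma 5** *There is a set $A\subseteq\{0,\dots,L-1\}^k$ of size $m\ge(L/10)^k$ such that any two distinct elements of $J=A+A$ are at squared distance more than $k$.*

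**Proof** The number of $v\in\mathbb Z^k$ with $\|v\|^2\le k$ is at most
$$\sum_{v\in\mathbb Z^k}e^{k-\|v\|^2}=\Big(e\sum_{z\in\mathbb Z}e^{-z^2}\Big)^k<5^k.$$
Take a prime $p\in(5^k,2\cdot5^k]$ and a uniform $u\in\mathbb Z_p^k$. Each nonzero $v$ with $\|v\|^2\le k$ is nonzero modulo $p$, so $u^\top v\equiv0$ with probability $1/p$. Hence we can fix $u$ with $u^\top v\not\equiv0$ for all such $v$.

Let $A$ be a largest level set of $a\mapsto u^\top a\bmod p$ on $\{0,\dots,L-1\}^k$. Then $|A|\ge L^k/p\ge(L/10)^k$. Every difference $v$ of two elements of $A+A$ satisfies $u^\top v\equiv0$, so either $v=0$ or $\|v\|^2>k$. ∎

**The tree.** The nodes at depth $i$ are the sequences in $J^i$, for $0\le i\le h$. There are $|J|^h\le(2L)^{kh}\le d$ leaves. We assign a coordinate to each leaf and set all other coordinates to zero.

A *key* $\beta$ assigns an element of $A$ to every node of depth less than $h$. An *address* is a sequence $a\in A^h$. Writing $j_{<i}=(j_1,\dots,j_{i-1})$, define the leaf $\phi_\beta(a)=j$ recursively by
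$$j_i=a_i+\beta(j_{<i}),\qquad i=1,\dots,h.$$

**One view.** For an address $a$, signs $s\in\{-1,+1\}^{J^h}$ and a key $\beta$, define a point $x(a,s)$ and a target $w(\beta)$ by
$$x(a,s)_j=\frac{s_j}{d}\,2^{-\sum_{i=1}^hW_i\|j_i-2a_i\|^2},\qquad w(\beta)_j=\frac1d\,2^{-\sum_{i=1}^hW_i\|j_i-2\beta(j_{<i})\|^2}.$$
Both have norm at most $1$, and their entries are rationals with $O(\log d)$ bits. Let $Q$ be the law of $x(a,s)$ for uniform independent $a$ and $s$. It is symmetric. Let $\pi$ be the law of $w(\beta)$ for a uniform key.

**Two views.** From now on, assume that $\lambda=1$ or $d_1=d_2$. Let $Q_i,\pi_i$ be the distributions above in dimension $d_i$. The random target $\mathbf w=(w_1,w_2)$ has $w_i\sim\pi_i$. If $d_1=d_2$, we use the same construction in both views and take $w_1=w_2$. Otherwise $w_1$ and $w_2$ are independent.

Given $\mathbf w$, an example is generated as follows.

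1. Draw a uniform label $y$ and an independent bit $\omega$ with $\Pr[\omega=1]=\lambda$.
2. Draw $x_1$ from $Q_1$ conditioned on $f_{w_1}(x_1)=y$.
3. If $\omega=1$, independently draw $x_2$ from $Q_2$ conditioned on $f_{w_2}(x_2)=y$. If $\omega=0$, set $x_2=x_1$.

Call the resulting instance $D^{\mathbf w}$. The *reference distribution* $R$ on $(\omega,x_1,x_2,y)$ is generated in the same way, but without the conditioning in steps 2 and 3. It does not depend on $\mathbf w$, and its label is independent of everything else. In the lower bounds we treat $\omega$ as a visible part of every example, which can only help the learner.

## 5. Analysis

Sections 5.1 and 5.2 concern a single view of dimension $d$.

### 5.1. Analysis of the margin

**Lemma 6** *Let $C=B^{h+1}+3$. For all $a,s,\beta$,*
$$f_{w(\beta)}(x(a,s))=s_{\phi_\beta(a)}\qquad\text{and}\qquad|w(\beta)^\top x(a,s)|\ge d^{-C}.$$

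**Proof** By (1), the inner product equals $d^{-2}\sum_js_j2^{-c(j)}$, where
$$c(j)=\sum_{i=1}^h2W_i\Big(\|j_i-a_i-\beta(j_{<i})\|^2+\|a_i-\beta(j_{<i})\|^2\Big).$$
Let $j^*=\phi_\beta(a)$. The $i$th term of $c(j^*)$ is at most $2L^2kW_i=(B-1)kW_i$. Since $(B-1)\sum_{i'>i}W_{i'}\le W_i$, the terms of $c(j^*)$ after the $i$th sum to at most $kW_i$. In particular, $c(j^*)\le kW_0$.

Let $j\ne j^*$ first differ from $j^*$ at position $i$. The first $i-1$ terms of $c(j)$ and $c(j^*)$ are equal. The $i$th terms use the same shift, so they differ by $2W_i\|j_i-j_i^*\|^2$, which exceeds $2kW_i$ by Lemma 5. The later terms of $c(j)$ are nonnegative. Therefore
$$c(j)-c(j^*)\ge kW_i\ge khB.$$
There are at most $(2L)^{kh}\le2^{khB}/2$ leaves, so all other leaves together contribute at most half as much as $j^*$ in absolute value. The inner product thus has sign $s_{j^*}$ and magnitude at least $2^{-kW_0}/(2d^2)$. Since $kW_0=khB^{h+1}$ and $2^{kh}\le d$, this is at least $d^{-C}$. ∎

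### 5.2. Analysis of the correlations

Let $\kappa(w,w')=E_{x\sim Q}[f_w(x)f_{w'}(x)]$.

**Lemma 7** *For all sufficiently large $d$ and independent $w,w'\sim\pi$, we have $\kappa(w,w')\ge0$ and*
$$E\exp\big(d^{1-\xi/2}\kappa(w,w')\big)\le2.$$

**Proof** Let $\beta,\beta'$ be the two keys. By Lemma 6 and independence of the signs,
$$\kappa=\Pr_a[\phi_\beta(a)=\phi_{\beta'}(a)]\ge0.$$

Call a node *visited* if it lies on the path to $\phi_\beta(a)$ for some address $a$. Each visited internal node has exactly $m$ visited children, one for each digit. Call a visited internal node *shared* if $\beta$ and $\beta'$ agree on it and on all its ancestors. Let $Z_i$ count the shared nodes at depth $i$.

Under $\beta$, a uniform address passes through a uniform one of the $m^{h-1}$ visited nodes at depth $h-1$. The two keys send the address to the same leaf exactly when that node is shared. Hence $\kappa=Z_{h-1}/m^{h-1}$.

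The variable $Z_0$ is Bernoulli with mean $1/m$. For $i\le h-2$, given both keys down to depth $i$, the variable $Z_{i+1}$ is binomial with $mZ_i$ trials and success probability $1/m$. Since $e^{1/(i+2)}-1\le1/(i+1)$,
$$E\,e^{Z_{i+1}/(i+2)}=E\Big(1+\frac{e^{1/(i+2)}-1}{m}\Big)^{mZ_i}\le E\,e^{Z_i/(i+1)}.$$
By induction, and because $m\ge2$,
$$E\exp(m^{h-1}\kappa/h)\le E\,e^{Z_0}=1+(e-1)/m\le2.$$

It remains to bound $m^{h-1}/h$. Our choice of $L$ gives $L/10\ge(2L)^{1-1/h}$, so
$$m^{h-1}\ge\big((2L)^{kh}\big)^{(1-1/h)^2}\ge\big(d/(2L)^h\big)^{(1-1/h)^2}.$$
Here $h$ and $L$ are constants and $(1-1/h)^2>1-\xi/2$. Thus $m^{h-1}/h\ge d^{1-\xi/2}$ for large $d$. ∎

### 5.3. Analysis of the instances

Define
$$G_{\mathbf w}=\big(1+yf_{w_1}(x_1)\big)\big(1+\omega yf_{w_2}(x_2)\big),\qquad F_{\mathbf w}=\omega f_{w_1}(x_1)f_{w_2}(x_2).$$
For two targets $\mathbf w,\mathbf w'$, let $\kappa_i$ be their correlation in view $i$, and put
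$$Y=Y(\mathbf w,\mathbf w')=(N_1\kappa_1+N_2\kappa_2)/2,\qquad\sigma=2d^{-\xi/2}.$$
We take $d$ large enough that Lemma 7 applies to both views and $\sigma\le1/2$. Inner products of functions of one example are taken in $L^2(R)$.

**Lemma 8** *Every $D^{\mathbf w}$ satisfies Assumptions 1 and 2 with $\gamma=P^{-C}$, and has marginals $Q_1,Q_2$. With respect to $R$, a labeled example has density $G_{\mathbf w}$ and an unlabeled example has density $1+F_{\mathbf w}$. Moreover, for independent random targets and $\ell\le d^{1-\xi}$,*
$$E\,e^Y\le2,\qquad\langle F_{\mathbf w},F_{\mathbf w'}\rangle=\lambda\kappa_1\kappa_2\le\frac{\lambda Y^2}{P^{1-\xi/2}},\qquad\langle G_{\mathbf w},G_{\mathbf w'}\rangle^\ell\le e^{\sigma Y}. \tag{2}$$

**Proof** The case $\omega=0$ occurs only when $Q_1=Q_2$ and $w_1=w_2$. So both views always have label $y$, and given $y$, view $i$ has law $Q_i$ conditioned on that label. The branch $\omega=1$ gives weak dependence, and Lemma 6 gives the margin.

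Each $Q_i$ is symmetric and $f_{w_i}$ is odd on its support. Hence $D^{\mathbf w}$ is symmetric, $f_{w_i}$ has mean zero under $Q_i$, and the marginals are $Q_1,Q_2$. Conditioning $Q_i$ on label $y$ multiplies it by $1+yf_{w_i}$, which gives the density $G_{\mathbf w}$. Averaging over $y$ gives $1+F_{\mathbf w}$.

By convexity, $e^Y\le(e^{N_1\kappa_1}+e^{N_2\kappa_2})/2$, so the first part of (2) follows from Lemma 7. The second follows from independence of the views under $R$ when $\omega=1$, together with $N_1\kappa_1N_2\kappa_2\le Y^2$. For the third, conditioning on $\omega$ gives
$$\langle G_{\mathbf w},G_{\mathbf w'}\rangle=(1+\kappa_1)(1+\lambda\kappa_2)\le e^{\kappa_1+\kappa_2},$$
and $\kappa_1+\kappa_2\le2Y/d^{1-\xi/2}$. ∎

### 5.4. Analysis of statistical queries

The next lemma adapts the average-correlation argument of Feldman et al. (2017) to a query chosen after seeing labeled examples.

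**Lemma 9** *Let $v_{\mathbf w}\in L^2(R)$ be unit vectors, and let $\theta,t>0$ be such that $|\langle v_{\mathbf w},v_{\mathbf w'}\rangle|\le\theta/2$ whenever $Y(\mathbf w,\mathbf w')\le t$. Draw a random target $\mathbf w$ and a sample $S$ of $\ell\le d^{1-\xi}$ labeled examples from $D^{\mathbf w}$. If $u_S\in L^2(R)$ depends only on $S$ and has norm at most $1$, then*
$$\Pr\big[\langle u_S,v_{\mathbf w}\rangle^2\ge\theta\big]\le2\theta^{-1/2}e^{-t/4}.$$

**Proof** Let $\Lambda_{\mathbf w}(S)\ge0$ be the product of $G_{\mathbf w}$ over the examples of $S$. For fixed $S$, let $e_{\mathbf w}$ be the sign of $\langle u_S,v_{\mathbf w}\rangle$ if its square is at least $\theta$, and zero otherwise. Put $q(S)=E_{\mathbf w}[|e_{\mathbf w}|\Lambda_{\mathbf w}(S)]$. The probability we want is $E_{S\sim R^\ell}\,q(S)$.

We have $\sqrt\theta\,q(S)\le\langle u_S,E_{\mathbf w}[e_{\mathbf w}\Lambda_{\mathbf w}v_{\mathbf w}]\rangle$. By Cauchy–Schwarz,
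$$\theta q(S)^2\le E_{\mathbf w,\mathbf w'}\big[|e_{\mathbf w}e_{\mathbf w'}|\,\Lambda_{\mathbf w}\Lambda_{\mathbf w'}\,|\langle v_{\mathbf w},v_{\mathbf w'}\rangle|\big]\le\frac\theta2q(S)^2+E_{\mathbf w,\mathbf w'}\big[\Lambda_{\mathbf w}\Lambda_{\mathbf w'}\mathbf 1_{Y>t}\big].$$
Now average over $S\sim R^\ell$. The mean of $\Lambda_{\mathbf w}\Lambda_{\mathbf w'}$ is $\langle G_{\mathbf w},G_{\mathbf w'}\rangle^\ell\le e^{Y/2}$, so (2) gives
$$E\,q(S)^2\le\frac2\theta\,E\big[e^{Y/2}\mathbf 1_{Y>t}\big]\le\frac4\theta\,e^{-t/2}.$$
The lemma follows from $E\,q\le(E\,q^2)^{1/2}$. ∎

**Lemma 10** *Let $\ell\le d^{1-\xi}$, $n\le P^{1-\xi}/\lambda$ and $T\le\exp(P^{\xi/5})$. There is a valid oracle against which every $(\ell,n,T)$-learner has error at least $1/2-d^{-1/8}$, with probability $1-o(1)$ over the target, the labeled sample and the learner's coins.*

**Proof** An answer valid for some $n$ is valid for all smaller $n$, so take $n=P^{1-\xi}/\lambda$. The oracle answers a query $\psi$ with $\mu_0=E_R\psi$ when this is valid, and with the true mean $\mu$ otherwise.

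Fix the learner's coins. Consider the *reference run*, in which every query is answered by its mean under $R$. Its queries and output depend only on the labeled sample $S$. The actual run coincides with it unless one of these answers is invalid.

Suppose $\mu_0$ is an invalid answer to $\psi$, and let $\Delta=|\mu-\mu_0|$. Then $\mu(1-\mu)<n\Delta^2$ and $\Delta<n\Delta^2$. Therefore
$$\|\psi-\mu_0\|^2\le\mu_0(1-\mu_0)\le\mu(1-\mu)+\Delta<2n\Delta^2.$$
Also $\Delta=|\langle\psi-\mu_0,F_{\mathbf w}\rangle|$, since $F_{\mathbf w}$ has mean zero. So the unit vectors
$$u_S=\frac{\psi-\mu_0}{\|\psi-\mu_0\|},\qquad v_{\mathbf w}=\frac{F_{\mathbf w}}{\sqrt\lambda}$$
satisfy $\langle u_S,v_{\mathbf w}\rangle^2\ge\theta$, where $\theta=1/(2\lambda n)=P^{\xi-1}/2$. (If $\|\psi-\mu_0\|=0$, the answer $\mu_0$ is exact and we set $u_S=0$.)

By (2), Lemma 9 applies with $t=P^{\xi/4}/2$. A union bound over the queries shows that the two runs differ with probability at most
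$$3T\sqrt P\,\exp(-P^{\xi/4}/8)=o(1).$$

Now let $g$ be the output of the reference run. Its correlation with the label under $D^{\mathbf w}$ is
$$E_R[g\,y\,G_{\mathbf w}]=\langle g,f_{w_1}(x_1)\rangle+\langle\omega g,f_{w_2}(x_2)\rangle.$$
The unit vectors $f_{w_i}(x_i)$ have pairwise inner products $0\le\kappa_i\le2Y/\sqrt d$. Apply Lemma 9 to each of the two terms, with $\theta=d^{-1/4}$ and $t=d^{1/4}/4$. With probability $1-o(1)$, both have magnitude at most $d^{-1/8}$, and then $g$ has error at least $1/2-d^{-1/8}$. ∎

### 5.5. Analysis of low-degree tests

Consider two experiments, each producing $\ell$ labeled and $n$ unlabeled examples. In experiment $1$, we draw a random target $\mathbf w$ and sample independently from $D^{\mathbf w}$. In experiment $0$, we sample independently from $R$.

Distinguishing the experiments is no harder than learning. Given a learner, we can check its hypothesis on a constant number of held-out labels, which under $R$ are fair coins.

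**Lemma 11** *If $\ell\le d^{1-\xi}$ and $nr\le P^{1-\xi}/\lambda$, then every test $\Phi$ of degree $r$ satisfies*
$$|E_1\Phi-E_0\Phi|\le O(d^{-\xi/4})\sqrt{\operatorname{Var}_0\Phi}.$$

**Proof** Norms and projections in this proof refer to experiment $0$. Let $F^{(i)}_{\mathbf w}$ be $F_{\mathbf w}$ evaluated on the $i$th unlabeled example. The likelihood ratio of the experiments is $E_{\mathbf w}[\Lambda_{\mathbf w}\prod_{i=1}^n(1+F^{(i)}_{\mathbf w})]$.

Since $F_{\mathbf w}$ has mean zero, a product of more than $r$ of the $F^{(i)}_{\mathbf w}$, multiplied by $\Lambda_{\mathbf w}$, is orthogonal to every test of degree $r$. So the projection of the likelihood ratio onto these tests is
$$\Gamma=E_{\mathbf w}\Big[\Lambda_{\mathbf w}\sum_{|I|\le r}\ \prod_{i\in I}F^{(i)}_{\mathbf w}\Big].$$
Terms with different sets $I$ are orthogonal. By (2),
$$\|\Gamma\|^2=E\Big[\langle G_{\mathbf w},G_{\mathbf w'}\rangle^\ell\sum_{i=0}^r\binom ni(\lambda\kappa_1\kappa_2)^i\Big]\le E\,e^{\sigma Y}+\sum_{i=1}^r\frac1{i!}\Big(\frac{\lambda n}{P^{1-\xi/2}}\Big)^iE\big[e^{Y/2}Y^{2i}\big].$$

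Jensen's inequality gives $E\,e^{\sigma Y}\le2^\sigma$. Since $Y^{2i}\le4^i(2i)!\,e^{Y/2}$, we have $E[e^{Y/2}Y^{2i}]\le2\cdot4^i(2i)!$. Finally, $(2i)!/i!\le(2r)^i$ for $i\le r$. Together these give
$$\|\Gamma\|^2\le2^\sigma+2\sum_{i\ge1}\big(8P^{-\xi/2}\big)^i=1+O(d^{-\xi/2}).$$
As $E_0\Gamma=1$, it follows that $\|\Gamma-1\|=O(d^{-\xi/4})$. Apply Cauchy–Schwarz to
$$E_1\Phi-E_0\Phi=E_0[(\Gamma-1)(\Phi-E_0\Phi)].\qquad∎$$

### 5.6. Analysis of the matrix program

Both upper bounds come from the bilinear constraints of Blum and Mansour (2017). They differ only in whether the matrix is required to have rank one.

**Lemma 12** *Under Assumptions 1 and 2, for $\epsilon\in(0,1/2)$, one labeled example and $O\big(\frac V{\lambda\epsilon}\log\frac1{\lambda\epsilon}\big)$ unlabeled examples suffice to find a linear separator of expected error at most $\epsilon$. We can take $V=d_1d_2$ with time polynomial in the size of the input, or $V=d_1+d_2$ with unlimited time.*

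**Proof** Find a matrix $M$ with $x_1^\top Mx_2\ge1$ on all unlabeled examples. This is a linear program, and $w_1w_2^\top/\gamma^2$ is a solution. With unlimited time, require also that $M$ have rank one.

The sets $K_M=\{(x_1,x_2):x_1^\top Mx_2\le0\}$ have VC dimension at most $d_1d_2$. For $M$ of rank one, $K_M$ is a union of two intersections of two halfspaces in $\mathbb R^{d_1+d_2}$, so these sets have VC dimension $O(d_1+d_2)$.

By the $\epsilon$-net theorem (Blumer et al., 1989), for a class of VC dimension $O(V)$, a sample of size $O((V\log(1/\rho)+\log(1/\delta))/\rho)$ meets every set of mass more than $\rho$, with probability at least $1-\delta$. Take $\rho=\lambda\epsilon/4$ and $\delta=\epsilon/2$. Our $K_M$ misses the sample, so $D(K_M)\le\lambda\epsilon/4$ except with probability $\epsilon/2$.

Given the labeled example $(z_1,z_2,y)$, output $x_2\mapsto\operatorname{sign}(yz_1^\top Mx_2)$. This errs on a test example with label $y'$ only if $(yz_1,y'x_2)\in K_M$. By symmetry, that pair has law $D_{+1,1}\otimes D_{+1,2}$, independently of $M$. Weak dependence bounds its probability of lying in $K_M$ by $D_{+1}(K_M)/\lambda\le2D(K_M)/\lambda$. The expected error is therefore at most $\epsilon/2+\epsilon/2$. ∎

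### 5.7. The main theorem

**Theorem 13** *For every $\xi\in(0,1)$ there is $C=2^{O(1/\xi^2)}$ such that the following holds as $d=\min(d_1,d_2)\to\infty$. Let $\lambda\in(0,1]$, suppose that $\lambda=1$ or $d_1=d_2$, and let $\ell\le d^{1-\xi}$. There is a distribution over symmetric, $\lambda$-weakly dependent instances, with margin at least $(d_1d_2)^{-C}$ and fixed marginals, that has these properties.*

1. *If $n\le(d_1d_2)^{1-\xi}/\lambda$ and $T\le\exp((d_1d_2)^{\xi/5})$, then against some valid oracle, every $(\ell,n,T)$-learner has error at least $1/2-d^{-1/8}$ with probability $1-o(1)$.*
2. *If $nr\le(d_1d_2)^{1-\xi}/\lambda$, then for every test of degree $r$ on $\ell$ labeled and $n$ unlabeled examples, its mean on the random instance differs from its mean under the reference distribution $R$ by $o(1)$ times its standard deviation under $R$.*

*On the other hand, every symmetric, $\lambda$-weakly dependent instance with positive margin can be learned to any constant error from one label and $\tilde O(d_1d_2/\lambda)$ unlabeled examples in polynomial time. With unlimited time, $\tilde O((d_1+d_2)/\lambda)$ unlabeled examples suffice.*

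**Proof** Use the instances $D^{\mathbf w}$. They satisfy the assumptions by Lemma 8, and $C=B^{h+1}+3=2^{O(h^2)}$. Parts 1 and 2 are Lemmas 10 and 11. The upper bounds are Lemma 12. ∎

## 6. Open problems

Our lower bounds do not cover methods such as Gaussian elimination and lattice reduction. It would be interesting to derive the same gap, for views independent given the label, from a standard cryptographic assumption.

Blum and Mansour also note that their matrix can be fitted from a number of examples proportional to $1/\gamma^4$, regardless of dimension. Our margins are too small to say whether that exponent is optimal.

Finally, we obtain the factor $1/\lambda$ only for views of equal dimension. We do not know the right dependence on $\lambda$ when one view is much smaller than the other.
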